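\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\kw}{kw}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Average-Case Verification and Keyword Search:\\ A Sharp Threshold at Margin $1/7$}
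\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the verification problem from electronic discovery, in which a party must show that it has produced every responsive document while revealing few others. For linear classifiers, Bhandari and Shan (2025) proved that the worst-case disclosure is independent of the dimension exactly when the margin exceeds $1/3$. We show that the average disclosure over a hypothesis class has a different sharp threshold, at margin $1/7$. Above $1/7$, every class can be verified with perfect recall and $O(1)$ disclosures on average. In dimension $d$, the average can be $\Omega(\sqrt d)$ at margin $1/7$, and $\exp(\Omega(\sqrt d))$ at any smaller margin.

The same threshold governs the structure of large-margin classes. Above $1/7$, linear classification is Boolean keyword search: each document can be tagged with $O(1)$ keywords so that each classifier is a Boolean query on $O(1)$ keywords. Hence every sign matrix with such a margin has bounded sign-rank and is computed by boundedly many equality tests. At margin $1/7$, the Boolean hypercubes have no bounded keyword representation. More generally, for any prescribed upper and lower bounds on the margin, either all classes have bounded keyword representations or the hypercubes are a counterexample. This gives a robust form of the recent characterization of idempotent Schur multipliers.
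\end{abstract}

\section{Introduction}

Large document collections are routinely searched by embedding the documents as vectors and applying a linear classifier. In legal discovery, the search is run by a party with an interest in its outcome. The defendant (Alice) holds the documents, and the plaintiff (Bob) is entitled to those that are responsive to his request. Bob can check Alice's work by reading documents that she withheld, but each nonresponsive document he reads is a loss of privacy for her.

\citet{DHV22} formalized this problem, and \citet{BS25} determined when a large margin makes verification cheap. If the margin $\gamma$ exceeds $1/3$, then $(2+2\gamma)/(3\gamma-1)$ nonresponsive documents always suffice. If $\gamma\le 1/3$, then the whole collection may have to be disclosed.

Their hard instances have a special form. Alice reports that nothing is responsive, while any one document could be the only responsive one. Among these labelings, only one is expensive to verify. They also make no real use of geometry, since a keyword search with one keyword per document produces all of them. The lower bound therefore leaves two questions open. \emph{Which margins allow a typical request to be verified with limited disclosure? At which margin does linear classification become more expressive than keyword search?}

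We prove that both questions have the same answer: the threshold is exactly $1/7$.

\subsection{Model}

We use the realizable setting of \citet{BS25}. Let $X$ be a finite set of documents. A \emph{labeling} is a function $X\to\{-1,+1\}$, where $+1$ means responsive. The true labeling belongs to a hypothesis class $\calH\subseteq\{-1,+1\}^X$. A trusted third party, Trent, knows $X$ and $\calH$ but cannot label documents. Alice reports labels to Trent and may lie. Bob contributes only the labels of documents that he is shown, and a court supplies the true label of any disputed document. A document shown to Bob or to the court counts as disclosed.

\begin{definition}[Recall and Average Disclosure]
The \emph{recall} of a protocol is the fraction of responsive documents that an honest Bob receives, in the worst case over the true labeling and Alice's strategy. The \emph{nonresponsive disclosure} at $f\in\calH$ is the number of nonresponsive documents disclosed when $f$ is true and Alice is honest, in the worst case over Bob's strategy. The \emph{average disclosure} is the mean of this quantity over a uniformly random $f\in\calH$.
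\end{definition}

Only the disclosure is averaged. The recall guarantee must hold for every request.

\begin{definition}[Margin]\label{def:margin}
A class $\calH$ has \emph{margin} $\gamma$ in $\R^d$ if there are vectors $\bar x$, for $x\in X$, and $w_f$, for $f\in\calH$, in the unit ball of $\R^d$ such that
\[
f(x)\inner{w_f}{\bar x}\ge\gamma\qquad\text{for all } f\in\calH,\ x\in X.
\]
When $d$ is not mentioned, it is arbitrary.
\end{definition}

Scaling the vectors to unit length preserves these inequalities. So the classes with margin $\gamma$ are the subclasses of the classes $\calH_\gamma(X)$ studied by \citet{BS25}. We also view a class as the sign matrix $(f(x))_{f,x}$. Transposing this matrix does not change the margin.

\subsection{Our Results}

\textbf{Average-Case Verification.}
For every class with margin $\gamma>1/7$, we give a deterministic, truthful protocol with recall $1$ whose average disclosure depends only on $\gamma$ (Theorem~\ref{thm:upper}). By Markov's inequality, $99\%$ of the labelings in the class are then verified with $O_\gamma(1)$ disclosures. At margin $1/7$ no such bound holds, even for randomized protocols with recall $1/2$ (Theorem~\ref{thm:lower}). Table~\ref{tab:main} compares these bounds with the worst-case ones.

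\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Disclosure} & \textbf{Threshold $\gamma_*$} & $\gamma>\gamma_*$ & $\gamma=\gamma_*$ & $\gamma<\gamma_*$\\
\hline
Worst case & $1/3$ & $O(1/(\gamma-\gamma_*))$ & $\Omega(d)$ & $\exp(\Omega((\gamma_*-\gamma)^2d))$\\
\hline
Average case & $1/7$ & $(\gamma-\gamma_*)^{-O(1)}$ & $\Omega(\sqrt d)$ & $\exp(\Omega((\gamma_*-\gamma)\sqrt d))$\\
\hline
\end{tabular}
\caption{Disclosure for classes with margin $\gamma$ in $\R^d$. The first row is due to \citet{BS25}, and the second is proved here. Upper bounds hold for every class, and lower bounds for some class.}
\label{tab:main}
\end{table}

\textbf{Keyword Search.}
Our main structural result uses the following measure.

\begin{definition}[Keyword Complexity]\label{def:kw}
The \emph{keyword complexity} $\kw(\calH)$ is the least $t\ge1$ for which there are sets $T_x$, for $x\in X$, and $K_f$, for $f\in\calH$, each of size at most $t$, such that for each $f$ the label $f(x)$ is a function of $T_x\cap K_f$.
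\end{definition}

Here $T_x$ is the set of keywords attached to document $x$, and $f$ is a Boolean query on the keywords in $K_f$. The vocabulary may be arbitrarily large. We prove that every class with margin $\gamma>1/7$ satisfies
\[
\kw(\calH)\le(\gamma-1/7)^{-O(1)},
\]
whereas keyword complexity is unbounded at margin $1/7$ (Theorem~\ref{thm:keyword}). It follows that a class with margin above $1/7$ can be realized by linear classifiers in a dimension that depends only on the margin (Corollary~\ref{cor:consequences}).

\textbf{Two-Sided Margins.}
The example at $1/7$ is the adjacency relation of the Boolean hypercube, and it is extremal in a stronger sense. Suppose that all the numbers $f(x)\inner{w_f}{\bar x}$ must lie in a given interval $[\gamma,\gamma']$. Then either keyword complexity is bounded, or every hypercube meets the requirement (Theorem~\ref{thm:interval}). As a consequence, a sign matrix that is entrywise within $2^{-\Gamma-5}$ of a matrix with factorization norm $\Gamma$ has bounded keyword complexity (Corollary~\ref{cor:robust}).

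\textbf{Proof Outline.}
All the upper bounds come from one dichotomy, Lemma~\ref{lem:dichotomy}. In the first case, each classifier has a short list of labelings, and whenever a group of classifiers nearly agrees with a labeling on every document, some member of the group has that labeling on its list. Such lists yield both a protocol and a set of keywords. In the second case, there is a random walk that sees one label after one step and the opposite label after three steps. The inequality $|3t-4t^3|\le1$ on $[0,1]$ then forces $(3+4)\gamma\le1$, up to a small error.

\begin{remark*}
The threshold is exact, but the absolute exponent in our upper bounds is enormous. These bounds establish independence from $|X|$ and $d$. They are not practical estimates.
\end{remark*}

\subsection{Related Work}

\citet{DHV22} gave a protocol with minimal disclosure for realizable linear classification, and \citet{DHSV24} studied nonrealizable instances. \citet{BS25} bounded the worst-case disclosure of a general class by its Leave-One-Out dimension. The constant $1/3$ also appears as the limiting optimal margin of the identity matrix \citep{FSSS03}.

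Our protocol discloses a teaching set in the sense of \citet{GK95}, so Theorem~\ref{thm:upper} also bounds the average teaching dimension. For the class of all halfspaces this average is $O(d)$ \citep{Cover65,KSYC20}; see \citet{Anthony26} for recent work. For general classes it can be of order $\sqrt{|\calH|}$ \citep{KLRS96}. Our bound depends on neither $d$ nor $|\calH|$.

\citet{LMSS07} asked whether sign-rank is bounded in terms of the margin. We answer this positively for margins above $1/7$. For general margins, random projection gives a dimension logarithmic in the size of the matrix; see \citet{BBKP26} for a recent refinement. \citet{HHH23} and \citet{HWZ22} showed that hypercubes have constant margin but need unboundedly many equality tests. We determine the exact margin at which such examples first exist.

The closest structural results assume a bound on the factorization norm. The norm $\|A\|_{\gamma_2}$ is the least $\Gamma$ for which $A/\Gamma$ is a matrix of inner products between vectors in a unit ball. A $0/1$ matrix is \emph{blocky} if it has the form $\mathbf 1[a(i)=b(j)]$ for some functions $a,b$. \citet{GH25} proved that a Boolean matrix of bounded norm is a signed sum of polylogarithmically many blocky matrices. \citet{BGHJN26} proved that boundedly many suffice, which characterizes the idempotent Schur multipliers. These theorems do not apply under a margin assumption alone, because a margin need not bound the norm. That it does so above $1/7$ is one of our conclusions. Corollary~\ref{cor:robust} contains the qualitative statement of \citet{BGHJN26}, and we claim no improvement of their quantitative bounds.

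Several ideas in our proofs come from elsewhere. The dichotomy is modeled on the theory of weakly normal formulas and pseudoplanes in model theory \citep{HP87}, although we use no result from that theory. Lemma~\ref{lem:piece} is the argument of \citet{MS14}, also used by \citet{GH25}. Lemma~\ref{lem:derived} is a finite version of the derivation of \citet{Szlenk68}. The use of Chebyshev polynomials and Riesz products for nearly idempotent objects goes back to \citet{Mela82}; see also \citet{GS08}. The lower bound uses the degree-two case of the Reed--Muller derandomization of the hypercube \citep{BGHMRS15}.

\section{Average-Case Verification}

This section proves the second row of Table~\ref{tab:main}. Section~\ref{sec:protocol} builds a protocol from short lists, and Section~\ref{sec:lists} shows that a margin above $1/7$ provides such lists. Throughout, $C$ denotes an absolute constant that may change between statements.

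\begin{theorem}\label{thm:upper}
Let $\calH$ have margin $\gamma>1/7$. For a suitable parameter $s=s(\gamma)$, Algorithm~\ref{alg:protocol} satisfies the following.
\begin{enumerate}
\item \textbf{(Recall)} Bob receives every responsive document.
\item \textbf{(Average Disclosure)} The average disclosure is at most $\left(\frac{15}{7\gamma-1}\right)^{C}$.
\item \textbf{(Truthfulness)} Against an honest Bob, every false report leads to the disclosure of all of $X$.
\item \textbf{(Efficiency)} For fixed $\gamma$, the running time is polynomial in $|X|$ and $|\calH|$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider randomized protocols that, for every true labeling and every strategy of Alice, give an honest Bob at least half of the responsive documents with probability at least $1/2$. There are classes with margin $\gamma$ in $\R^d$ on which every such protocol has expected average disclosure
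\begin{enumerate}
\item at least $\sqrt d/32$, if $\gamma=1/7$ and $d\ge65$;
\item at least $\exp(\Omega(\eta\sqrt d))$, if $\gamma=1/7-\eta\in(0,1/7)$ and $d\ge C/\eta^2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{apx:lower}.

We use standard facts about the Littlestone dimension $\Ldim$ \citep{Littlestone88}. It is monotone under inclusion, equals $-1$ for the empty class, and equals $0$ exactly for classes with one member. For every nonempty class $\calA$ and every document $x$, at least one of the two classes $\{f\in\calA:f(x)=\pm1\}$ has smaller Littlestone dimension than $\calA$. Finally, the perceptron mistake bound shows that a class with margin $\gamma$ has Littlestone dimension, and hence VC dimension, at most $1/\gamma^2$.

\subsection{Protocol for Classes with Short Lists}\label{sec:protocol}

\begin{definition}[Concentration and Lists]\label{def:lists}
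A distribution $\mu$ on labelings is \emph{$p$-concentrated} at a labeling $g$ if
\[
\Pr_{f\sim\mu}[f(x)\ne g(x)]\le p\qquad\text{for every }x\in X.
\]
For $0<p\le1/2$, a class $\calH$ has \emph{$p$-lists} if each $f\in\calH$ can be given a set $L(f)$ of at most $1/p$ labelings with the following property. Whenever a distribution on $\calH$ is $p$-concentrated at a labeling $g$, some $f$ in its support has $g\in L(f)$.
\end{definition}

The labeling $g$ need not belong to $\calH$. Applying the definition to a point mass shows that $f\in L(f)$.

\begin{theorem}\label{thm:lists}
Every class with margin $\gamma>1/7$ has $p$-lists for some $p=p(\gamma)\ge\left(\frac{7\gamma-1}{15}\right)^C$.
\end{theorem}

The protocol first chooses a few documents that rule out as many alternatives to Alice's report as possible. It then spends one document on each alternative that remains. The lists are needed only in the analysis.

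\begin{algorithm}[htb]
\caption{Verification Protocol for a Class $\calH$}
\label{alg:protocol}
\DontPrintSemicolon
\LinesNumbered
\KwIn{The documents $X$, the class $\calH$, and an integer $s$}
Alice reports a labeling $g$. If $g\notin\calH$, Trent discloses $X$ and stops\;
Trent finds $S_0\subseteq X$ with $|S_0|\le s$ that minimizes the number of $f\in\calH$ agreeing with $g$ on $S_0$\;
For each such $f\ne g$, Trent adds a document on which $f$ and $g$ differ, obtaining a set $S\supseteq S_0$\;
Bob receives and labels $S\cup\{x:g(x)=+1\}$\;
The court rules on every label that conflicts with $g$\;
\If{some ruling goes against Alice}{Trent discloses $X$\;}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Recall and truthfulness.} The report $g$ is the only member of $\calH$ that agrees with $g$ on $S$. If $g$ is false, Bob therefore finds an error in $S$, the court confirms it, and $X$ is disclosed. If $g$ is true, Bob receives all responsive documents in line 4.

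\emph{Average disclosure.} An honest Alice loses no dispute, so her disclosure is at most $|S|$. Take $p$-lists from Theorem~\ref{thm:lists}. Fix $g\in\calH$ and let $\calB=\{f\in\calH:g\notin L(f)\}$. No distribution on $\calB$ is $p$-concentrated at $g$. By the minimax theorem, there is a distribution on $X$ under which each set
\[
\{x:f(x)\ne g(x)\},\qquad f\in\calB,
\]
has mass greater than $p$. These sets have VC dimension at most $49$. The $\eps$-net theorem \citep{HW87} gives $s=O(p^{-1}\log(1/p))$ documents that meet all of them.

With this value of $s$, at most $|\{f\in\calH:g\in L(f)\}|$ classifiers survive line 2. The average disclosure is thus at most
\[
s+\frac1{|\calH|}\sum_{g\in\calH}|\{f\in\calH:g\in L(f)\}|\le s+\frac1{|\calH|}\sum_{f\in\calH}|L(f)|\le s+\frac1p.
\]

\emph{Efficiency.} Since $s$ depends only on $\gamma$, line 2 can be carried out by exhaustive search.
\end{proof}

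\subsection{Short Lists for Linear Classifiers with Margin}\label{sec:lists}

We first describe the obstruction to short lists. Let $(U,V)$ be a pair of random variables with finite ranges. Its \emph{alternating walk} is the Markov chain $U_0,V_0,U_1,V_1,\dots$ in which $U_0$ has the law of $U$, each $V_i$ is drawn from the law of $V$ given $U=U_i$, and each $U_{i+1}$ is drawn from the law of $U$ given $V=V_i$. All pairs $(U_i,V_i)$ and $(U_{i+1},V_i)$ have the law of $(U,V)$.

\begin{definition}[Approximate Pseudoplane]\label{def:pseudoplane}
An \emph{$\eps$-pseudoplane} in $\calH$ consists of a pair $(U,V)$, a document $x(u)$ and a sign $\sigma(u)$ for each value $u$, and a distribution $\mu_v$ on $\calH$ for each value $v$. When $f_i$ is drawn from $\mu_{V_i}$ along the alternating walk, we require
\[
\Pr[f_0(x(U_0))=\sigma(U_0)]\ge1-\eps,\qquad
\Pr[f_i(x(U_0))=-\sigma(U_0)]\ge1-\eps\quad\text{for all } i\ge1.
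\]
\end{definition}

For example, consider points and lines, where every point is on many lines, every line has many points, and two lines meet in at most one point. Let $(U,V)$ be a random incident pair. The line $V_0$ contains $U_0$, but each later line $V_i$ is unlikely to contain it.

The next lemma holds for every positive margin. It is the main step of the paper, and its proof is in Appendix~\ref{apx:dichotomy}.

\begin{lemma}[Lists or a Pseudoplane]\label{lem:dichotomy}
For all $\gamma\in(0,1]$ and $\eps\in(0,1/2]$ there is $p=p(\gamma,\eps)\ge\eps^{O_\gamma(1)}$ such that every class with margin $\gamma$ has $p$-lists or contains an $\eps$-pseudoplane.
\end{lemma}

A pseudoplane constrains the vectors in Definition~\ref{def:margin} as follows.

\begin{lemma}[Moments of a Pseudoplane]\label{lem:moments}
Let a class with margin $\gamma$ contain an $\eps$-pseudoplane, and put
\[
a_i=\E\big[\sigma(U_0)\inner{w_{f_i}}{\overline{x(U_0)}}\big].
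\]
Then $a_0\ge\gamma-2\eps$ and $-a_i\ge\gamma-2\eps$ for $i\ge1$. Moreover, there is a signed measure $\nu$ on $[0,1]$ of total variation at most $1$ such that $a_i=\int t^{2i+1}\,d\nu(t)$ for all $i\ge0$.
\end{lemma}

\begin{proof}
The variable averaged in $a_0$ is at least $\gamma$ with probability at least $1-\eps$, and it is always at least $-1$. Hence $a_0\ge(1-\eps)\gamma-\eps\ge\gamma-2\eps$. The same argument applies to $-a_i$.

Define $y(u)=\sigma(u)\overline{x(u)}$ and $z(v)=\E_{f\sim\mu_v}w_f$. These functions have norm at most $1$ in $L^2(U;\R^d)$ and $L^2(V;\R^d)$, respectively. Let $P$ be the conditional expectation operator, $(Pz)(u)=\E[z(V)\mid U=u]$. It is a contraction, and its adjoint is conditional expectation given $V$. By the Markov property,
\[
a_i=\inner{y}{(PP^*)^iPz}.
\]
Let $t_j\in[0,1]$ be the singular values of $P$, with orthonormal left and right singular vectors $y_j$ and $z_j$. Then
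\[
a_i=\sum_jt_j^{2i+1}\inner{y}{y_j}\inner{z}{z_j}.
\]
Let $\nu$ place mass $\inner{y}{y_j}\inner{z}{z_j}$ at $t_j$. By Cauchy--Schwarz, its total variation is at most $\|y\|\|z\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
Let $\eps=(7\gamma-1)/15$. We have $|3t-4t^3|\le1$ on $[0,1]$, because $3\sin\alpha-4\sin^3\alpha=\sin3\alpha$. If $\calH$ contained an $\eps$-pseudoplane, Lemma~\ref{lem:moments} would give
\[
7(\gamma-2\eps)\le3a_0-4a_1=\int(3t-4t^3)\,d\nu(t)\le1.
\]
This is impossible, since the left side equals $1+\eps$. The class also has margin $1/7$. Lemma~\ref{lem:dichotomy}, applied with that margin, gives $p$-lists with $p\ge\eps^C$.
\end{proof}

\begin{remark*}
The bound of \citet{BS25} corresponds in the same way to the polynomial $1-2t^2$. For $k$ pairs with $\inner{w_i}{\bar x_i}\ge\gamma$ and $\inner{w_j}{\bar x_i}\le-\gamma$ for $j\ne i$, let $w$ be the mean of the $w_i$. Then $\E_i\|w_i-2w\|^2\le1$, and so $3\gamma-(2+2\gamma)/k\le\E_i\inner{w_i-2w}{\bar x_i}\le1$. Thus $3$ and $7$ are the sums of the absolute values of the coefficients of the Chebyshev polynomials of degrees two and three.
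\end{remark*}

\section{Keyword Search}

We now turn lists into keywords. For $m\ge3$, the \emph{hypercube class} $\calQ_m$ has the odd-weight strings of $\{0,1\}^m$ as documents. It has one classifier for each even-weight string $y$, which is positive on $x$ exactly when the Hamming distance $\dist(x,y)$ is $1$.

\begin{theorem}\label{thm:keyword}
Every class with margin $\gamma>1/7$ has keyword complexity at most $\left(\frac{15}{7\gamma-1}\right)^C$. In contrast, $\calQ_m$ has margin $1/7$ and $\kw(\calQ_m)\ge\frac14\log_2(m/2)$.
\end{theorem}

We need a known lemma, which is also used in Appendix~\ref{apx:dichotomy}.

\begin{lemma}\label{lem:piece}
Let $\mu$ be a distribution on a class of Littlestone dimension at most $\ell$, and let $0<q\le1/2$. There is a subclass $\calA$ with $\mu(\calA)\ge q^\ell$ such that $\mu$ conditioned on $\calA$ is $q$-concentrated at some labeling.
\end{lemma}

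\begin{proof}
If $\mu$ is $q$-concentrated at its majority vote, take the whole class. Otherwise, some document receives each label with probability greater than $q$. Condition on a label that decreases the Littlestone dimension, and repeat. This can happen at most $\ell$ times.
\end{proof}

The next lemma attaches tags to classifiers and queries to documents. We will apply it to the transposed matrix.

\begin{lemma}\label{lem:tags}
Suppose that $\calH$ has $p$-lists and $\Ldim(\calH)\le\ell$. Put $R=4(2/p)^\ell/p$. There are sets $T_f$, for $f\in\calH$, and $K_x$, for $x\in X$, of size at most $(2R)^\ell$, such that for each $x$ the label $f(x)$ is a function of $T_f\cap K_x$.
\end{lemma}

\begin{proof}
We show by induction on $j$ that every subclass $\calA$ with $\Ldim(\calA)\le j$ has such sets of size at most $(2R)^j$. For $j=0$, empty sets suffice.

Let $\Ldim(\calA)=j\ge1$. Choose a labeling $g_0$ such that, for every $x$, the class
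\[
\calB_x=\{f\in\calA:f(x)\ne g_0(x)\}
\]
has Littlestone dimension less than $j$. For each labeling $g\ne g_0$, fix a document $x_g$ with $g(x_g)\ne g_0(x_g)$. Define
\[
\calA_g=\{f\in\calA:g\in L(f)\text{ and }f(x_g)=g(x_g)\},\qquad L'(f)=\{g\ne g_0:f\in\calA_g\}.
\]
Since $\calA_g\subseteq\calB_{x_g}$, the induction hypothesis gives sets $T_f^g$ and $K_x^g$ for $\calA_g$. Also, $|L'(f)|\le1/p\le R$.

We claim that for each $x$ there is a set $J_x$ of at most $R$ labelings that meets $L'(f)$ for every $f\in\calB_x$. Each of these lists is nonempty, because it contains $f$. Take a maximal family of members of $\calB_x$ whose lists $L'$ are pairwise disjoint, and let $J_x$ be the union of their lists. By maximality, $J_x$ meets every list. It suffices to show that the family has fewer than $4(2/p)^\ell$ members.

Suppose not. Lemma~\ref{lem:piece} gives a subfamily with at least $4$ members whose uniform distribution is $(p/2)$-concentrated at some $g$. All its members differ from $g_0$ at $x$, so $g\ne g_0$. Remove the members with $f(x_g)\ne g(x_g)$, which form at most a quarter of the subfamily. Remove also the member with $g\in L'(f)$, if there is one; by disjointness there is at most one. At least half of the subfamily remains, so the uniform distribution on the remainder is $p$-concentrated at $g$. Hence some remaining $f$ has $g\in L(f)$. Since $f(x_g)=g(x_g)$, it has $g\in L'(f)$. This contradiction proves the claim.

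Now set
\begin{align*}
T_f&=L'(f)\cup\{(g,\kappa):g\in L'(f),\ \kappa\in T_f^g\},\\
K_x&=J_x\cup\{(g,\kappa):g\in J_x,\ \kappa\in K_x^g\}.
\end{align*}
Both sets have size at most $R(1+(2R)^{j-1})\le(2R)^j$. Their intersection determines $L'(f)\cap J_x$. If this is empty, then $f\notin\calB_x$, so $f(x)=g_0(x)$. If it contains some $g$, then $f\in\calA_g$. In that case $T_f\cap K_x$ determines $T_f^g\cap K_x^g$, and hence $f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keyword}]
\emph{Upper bound.} View each document as a labeling of $\calH$. The resulting class has margin $\gamma$ and Littlestone dimension at most $49$. Apply Theorem~\ref{thm:lists} and Lemma~\ref{lem:tags} to this class.

\emph{Margin of the hypercube.} For $t\in[0,1]$, let $e_0=(1,0)$ and $e_1=(t,\sqrt{1-t^2})$. For $z\in\{0,1\}^m$ put $\phi_t(z)=e_{z_1}\otimes\dots\otimes e_{z_m}$. These unit vectors satisfy
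\begin{equation}\label{eq:riesz}
\inner{\phi_t(z)}{\phi_t(z')}=t^{\dist(z,z')}.
\end{equation}
Take $\bar x=(\sqrt5,4\phi_{1/2}(x))/\sqrt{21}$ and $w_y=(-\sqrt5,4\phi_{1/2}(y))/\sqrt{21}$. Their inner product is $(16\cdot2^{-\dist(x,y)}-5)/21$. It equals $1/7$ at distance $1$ and is at most $-1/7$ at every larger odd distance.

\emph{Lower bound.} We follow \citet{HHH23}. If a class has keyword complexity $t$, expanding each query as a multilinear polynomial gives
\begin{equation}\label{eq:expand}
\mathbf 1[f(x)=+1]=\sum_{J\subseteq K_f}c_{f,J}\,\mathbf 1[J\subseteq T_x],
\end{equation}
with integers $|c_{f,J}|\le2^t$. The right side is an inner product of vectors of lengths at most $2^{3t/2}$ and $2^{t/2}$. So this $0/1$ matrix has factorization norm at most $4^t$. The factorization norm of a square matrix is at least its mean singular value. For $\calQ_m$, the eigenvalues of the hypercube show that this mean is $\E|\xi_1+\dots+\xi_m|$, where the $\xi_i$ are independent uniform signs. Khintchine's inequality bounds it below by $\sqrt{m/2}$. Thus $4^t\ge\sqrt{m/2}$.
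\end{proof}

The \emph{sign-rank} of a class is the least dimension in which it has some positive margin. That equality tests bound the sign-rank is known \citep{HHPTZ22}, and we include a direct argument.

\begin{corollary}\label{cor:consequences}
A sign matrix with margin $\gamma>1/7$ is computed by $O_\gamma(1)$ equality tests, is a signed sum of $O_\gamma(1)$ blocky matrices, and has factorization norm and sign-rank $O_\gamma(1)$.
\end{corollary}

\begin{proof}
We bound each quantity in terms of $t=\kw(\calH)$. The holder of $f$ learns $T_x\cap K_f$ from $t^2$ equality tests with the holder of $x$.

Number the subsets of each $K_f$ and of each $T_x$. For fixed $i,i',c$, consider the condition that the $i$th subset $J$ of $K_f$ equals the $i'$th subset of $T_x$ and has $c_{f,J}=c$. This condition defines a blocky matrix. So \eqref{eq:expand} is a signed sum of boundedly many blocky matrices. The same follows for the sign matrix, and this also bounds its factorization norm.

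For the sign-rank, identify the keywords with distinct integers and put $P_x(z)=\prod_{\kappa\in T_x}(z-\kappa)^2$. This polynomial vanishes on $T_x$ and is at least $1$ on every other keyword. Write $f(x)=\Phi_f(K_f\setminus T_x)$, where $\Phi_f$ takes values $\pm1$. In the sum
\[
\sum_{J\subseteq K_f}\Phi_f(J)\prod_{\kappa\in J}2^tP_x(\kappa),
\]
the term $J=K_f\setminus T_x$ is at least $2^t$ times as large in absolute value as any other term. Hence the sum has sign $f(x)$. If $c_x\in\R^{2t+1}$ is the coefficient vector of $P_x$, the sum is linear in $(1,c_x)^{\otimes t}$. So the sign-rank is at most $(2t+2)^t$.
\end{proof}

\section{Two-Sided Margins}

Theorem~\ref{thm:lists} used only two moments of a pseudoplane. Using all of them shows why the hypercube is the extremal example. Say that a class has \emph{margins in $[\gamma,\gamma']$} if the vectors in Definition~\ref{def:margin} can be chosen so that $f(x)\inner{w_f}{\bar x}\in[\gamma,\gamma']$ for all $f$ and $x$.

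\begin{theorem}\label{thm:interval}
Let $0<\gamma\le1$ and $\gamma'\ge\gamma$. Exactly one of the following holds.
\begin{enumerate}
\item The classes with margins in $[\gamma,\gamma']$ have uniformly bounded keyword complexity.
\item Every hypercube class $\calQ_m$ has margins in $[\gamma,\gamma']$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:keyword}, the two statements cannot both hold. Suppose that the first fails. Apply Lemmas~\ref{lem:dichotomy} and~\ref{lem:tags} to the transposes of classes with large keyword complexity. For every $\eps>0$, we obtain a class with margins in $[\gamma,\gamma']$ that contains an $\eps$-pseudoplane.

For this pseudoplane, the numbers $a_0,-a_1,-a_2,\dots$ of Lemma~\ref{lem:moments} lie in $[\gamma-2\eps,\gamma']$. Let $\eps\to0$ and take a weak-$*$ limit point of the corresponding measures. This gives a signed measure $\nu$ on $[0,1]$, of total variation at most $1$, with
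\begin{equation}\label{eq:limit}
\int t\,d\nu\in[\gamma,\gamma'],\qquad-\int t^{2i+1}\,d\nu\in[\gamma,\gamma']\quad\text{for all }i\ge1.
\end{equation}
Write $d\nu=\omega\,d|\nu|$ with $\omega=\pm1$. In $L^2(|\nu|;\R^{2^m})$, let $\bar x$ be the function $t\mapsto\phi_t(x)$, and let $w_y$ be the function $t\mapsto\omega(t)\phi_t(y)$. These finitely many vectors have norm at most $1$. By \eqref{eq:riesz}, $\inner{w_y}{\bar x}=\int t^{\dist(x,y)}\,d\nu$. Since $\dist(x,y)$ is odd, \eqref{eq:limit} proves the second statement.
\end{proof}

\begin{corollary}\label{cor:robust}
Let $\Gamma\ge1$. If a sign matrix is entrywise within $\delta=2^{-\Gamma-5}$ of a real matrix with factorization norm at most $\Gamma$, then its keyword complexity is $O_\Gamma(1)$. In particular, it is a signed sum of $O_\Gamma(1)$ blocky matrices.
\end{corollary}

\begin{proof}
These matrices have margins in $[(1-\delta)/\Gamma,(1+\delta)/\Gamma]$. If their keyword complexity were unbounded, we would obtain a measure $\nu$ as in \eqref{eq:limit} for this interval.

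Choose $k\equiv3\pmod4$ with $\Gamma/2\le k<\Gamma/2+4$. The Chebyshev polynomial $T_k(t)=\sum_i\tau_it^{2i+1}$ satisfies $|T_k|\le1$ on $[0,1]$, and
\[
\tau_0=-k,\qquad\sum_i\tau_i=1,\qquad\sum_i|\tau_i|\le\tfrac12(1+\sqrt2)^k<17\cdot2^\Gamma.
\]
Therefore
\[
\Gamma\ge\Gamma\left|\int T_k\,d\nu\right|\ge\Big|\tau_0-\sum_{i\ge1}\tau_i\Big|-\delta\sum_i|\tau_i|>2k+1-\frac{17}{32}>\Gamma,
\]
a contradiction. The last assertion follows as in the proof of Corollary~\ref{cor:consequences}.
\end{proof}

\section{Conclusion}

Large-margin classification has a second threshold below the one found by \citet{BS25}. For margins in $(1/7,1/3]$, some requests are expensive to verify, but they form a small fraction of any class, and every class is a bounded keyword search. At margin $1/7$, both of these properties fail.

Several questions remain. Is the average disclosure $O(1/(7\gamma-1))$, with a moderate constant? Our lower bounds use particular subclasses of $\calH_\gamma(X)$, so the threshold for the average over the full class $\calH_\gamma(X)$ could be smaller than $1/7$. It would also be useful to have a keyword representation for classes in which each classifier may violate the margin on a small fraction of the documents.

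\begin{thebibliography}{99}

\bibitem[Anthony(2026)]{Anthony26}
M.~Anthony. Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477, 2026.

\bibitem[Bangachev et~al.(2026)]{BBKP26}
K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

\bibitem[Barak et~al.(2015)]{BGHMRS15}
B.~Barak, P.~Gopalan, J.~H{\aa}stad, R.~Meka, P.~Raghavendra, and D.~Steurer. Making the long code shorter. \emph{SIAM Journal on Computing}, 44, 2015.

\bibitem[Beke et~al.(2026)]{BGHJN26}
C.~Beke, M.~K. Goh, H.~Hatami, S.~Jaffe, and D.~Naylor. A characterization of idempotent Schur multipliers. arXiv:2607.14316, 2026.

\bibitem[Bhandari and Shan(2025)]{BS25}
S.~Bhandari and L.~Shan. Verifying classification with limited disclosure. arXiv preprint, February 2025.

\bibitem[Cover(1965)]{Cover65}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, 14, 1965.

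\bibitem[Dong et~al.(2022)]{DHV22}
J.~Dong, J.~Hartline, and A.~Vijayaraghavan. Classification protocols with minimal disclosure. In \emph{Symposium on Computer Science and Law}, 2022.

\bibitem[Dong et~al.(2024)]{DHSV24}
J.~Dong, J.~Hartline, L.~Shan, and A.~Vijayaraghavan. Error-tolerant e-discovery protocols. In \emph{Symposium on Computer Science and Law}, 2024.

\bibitem[Forster et~al.(2003)]{FSSS03}
J.~Forster, N.~Schmitt, H.~U. Simon, and T.~Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. \emph{Machine Learning}, 51, 2003.

\bibitem[Goh and Hatami(2025)]{GH25}
M.~K. Goh and H.~Hatami. Block complexity and idempotent Schur multipliers. arXiv:2506.21752, 2025.

\bibitem[Goldman and Kearns(1995)]{GK95}
S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences}, 50, 1995.

\bibitem[Green and Sanders(2008)]{GS08}
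B.~Green and T.~Sanders. A quantitative version of the idempotent theorem in harmonic analysis. \emph{Annals of Mathematics}, 168, 2008.

\bibitem[Hambardzumyan et~al.(2023)]{HHH23}
L.~Hambardzumyan, H.~Hatami, and P.~Hatami. Dimension-free bounds and structural results in communication complexity. \emph{Israel Journal of Mathematics}, 253, 2023.

\bibitem[Harms et~al.(2022)]{HWZ22}
N.~Harms, S.~Wild, and V.~Zamaraev. Randomized communication and implicit graph representations. In \emph{STOC}, 2022.

\bibitem[Hatami et~al.(2022)]{HHPTZ22}
H.~Hatami, P.~Hatami, W.~Pires, R.~Tao, and R.~Zhao. Lower bound methods for sign-rank and their limitations. In \emph{APPROX/RANDOM}, 2022.

\bibitem[Haussler and Welzl(1987)]{HW87}
D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Hrushovski and Pillay(1987)]{HP87}
E.~Hrushovski and A.~Pillay. Weakly normal groups. In \emph{Logic Colloquium '85}, 1987.

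\bibitem[Johnson and Lindenstrauss(1984)]{JL84}
W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26, 1984.

\bibitem[Kumar et~al.(2020)]{KSYC20}
A.~Kumar, A.~Singla, Y.~Yue, and Y.~Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.

\bibitem[Kushilevitz et~al.(1996)]{KLRS96}
E.~Kushilevitz, N.~Linial, Y.~Rabinovich, and M.~Saks. Witness sets for families of binary vectors. \emph{Journal of Combinatorial Theory, Series A}, 73, 1996.

\bibitem[Linial et~al.(2007)]{LMSS07}
N.~Linial, S.~Mendelson, G.~Schechtman, and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 27, 2007.

\bibitem[Littlestone(1988)]{Littlestone88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

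\bibitem[Malliaris and Shelah(2014)]{MS14}
M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Transactions of the American Mathematical Society}, 366, 2014.

\bibitem[M\'ela(1982)]{Mela82}
J.-F. M\'ela. Mesures $\eps$-idempotentes de norme born\'ee. \emph{Studia Mathematica}, 72, 1982.

\bibitem[Szlenk(1968)]{Szlenk68}
W.~Szlenk. The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces. \emph{Studia Mathematica}, 30, 1968.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:dichotomy}}\label{apx:dichotomy}

We first reduce the construction of lists to a decoding problem. For jointly distributed random labelings $F$ and $G$, define
\[
\dev(F\mid G)=\E\Big[\max_{x\in X}\Pr[F(x)\ne G(x)\mid G]\Big]=\max_\xi\Pr\big[F(\xi(G))\ne G(\xi(G))\big],
\]
where $\xi$ ranges over maps from labelings to documents. The second expression shows that conditioning $(F,G)$ on an event of probability $b$ multiplies $\dev(F\mid G)$ by at most $1/b$.

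Call a class \emph{$p$-decodable} if, for every pair $(F,G)$ with $F$ in the class and $\dev(F\mid G)\le p$, there is a function $\varphi$ with $\Pr[\varphi(F)=G]\ge p$. The function may depend on the law of the pair.

\begin{lemma}\label{lem:decode}
For $0<p\le1/2$, every $p$-decodable class has $p$-lists.
\end{lemma}

\begin{proof}
Consider the laws of pairs $(F,G)$ with $F\in\calH$ and $\dev(F\mid G)\le p$. They form a polytope, since each map $\xi$ imposes a linear inequality. There are finitely many functions $\varphi$ from $\calH$ to labelings, and $\Pr[\varphi(F)=G]$ is linear in the law. By the minimax theorem, there is a single random function $\Phi$, independent of $(F,G)$, such that $\Pr[\Phi(F)=G]\ge p$ for all these laws. Put
\[
L(f)=\{g:\Pr[\Phi(f)=g]\ge p\}.
\]
Then $|L(f)|\le1/p$. If $\mu$ is $p$-concentrated at $g$, take $F\sim\mu$ and let $G$ be the constant $g$. We get $\E_{f\sim\mu}\Pr[\Phi(f)=g]\ge p$, so $g\in L(f)$ for some $f$ in the support of $\mu$.
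\end{proof}

Now let $\calH$ have margin $\gamma$, and set
\[
r=\lfloor1/\gamma^2\rfloor+1,\qquad\ell=\lfloor4/\gamma^2\rfloor,\qquad\theta=\frac{\eps\gamma}{4r}.
\]
Let $\calH_0=\calH$. Let $\calH_{j+1}$ consist of all labelings $g$ such that some distribution on $\calH_j\setminus\{g\}$ is $\theta$-concentrated at $g$. This sequence of classes ends after a bounded number of steps.

\begin{lemma}\label{lem:derived}
For $0\le j\le r$ and $f\in\calH_j$, there is a distribution $\mu_{j,f}$ on $\calH$ that is $j\theta$-concentrated at $f$. Each $\calH_j$ has margin $\gamma/2$, and hence Littlestone dimension at most $\ell$. Finally, $\calH_r$ is empty.
\end{lemma}

\begin{proof}
Let $\mu_{0,f}$ be the point mass at $f$. For $g\in\calH_{j+1}$, choose a distribution $\pi$ on $\calH_j\setminus\{g\}$ that is $\theta$-concentrated at $g$, and put $\mu_{j+1,g}=\E_{f\sim\pi}\mu_{j,f}$. The concentration claim follows by induction and a union bound.

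Let $w_{j,f}$ be the mean weight vector under $\mu_{j,f}$. It lies in the unit ball, and for $j\le r$,
\[
f(x)\inner{w_{j,f}}{\bar x}\ge(1-j\theta)\gamma-j\theta\ge\gamma-2r\theta\ge\gamma/2.
\]
This proves the margin claim.

Let $j<r$, and take $g$ and $\pi$ as above. Every $f$ in the support of $\pi$ differs from $g$ on some document. The margin bound at that document gives $\|w_{j,f}-w_{j+1,g}\|\ge\gamma$. Since $w_{j+1,g}=\E_{f\sim\pi}w_{j,f}$,
\[
\|w_{j+1,g}\|^2=\E_{f\sim\pi}\|w_{j,f}\|^2-\E_{f\sim\pi}\|w_{j,f}-w_{j+1,g}\|^2\le\E_{f\sim\pi}\|w_{j,f}\|^2-\gamma^2.
\]
By induction, $\|w_{j,f}\|^2\le1-j\gamma^2$. The right side is negative for $j=r$, so $\calH_r$ is empty.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Assume that $\calH$ contains no $\eps$-pseudoplane. We show by downward induction that each $\calH_j$ is $p_j$-decodable. The empty class $\calH_r$ is $p_r$-decodable with $p_r=1/2$. Given $p_{j+1}$, define
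\begin{equation}\label{eq:recursion}
c=p_{j+1},\qquad q=\frac{\eps c}{8},\qquad b=q^\ell,\qquad p_j=\frac{\theta bc}{8}.
\end{equation}
This recursion has $r$ steps, so $p_0\ge\eps^{O_\gamma(1)}$. Once the induction is complete, Lemma~\ref{lem:decode} gives the required lists.

Write $p=p_j$, and suppose that $\calH_{j+1}$ is $c$-decodable but $\calH_j$ is not $p$-decodable. Then there is a pair $(F,G)$ with $F\in\calH_j$ and
\begin{equation}\label{eq:bad}
\dev(F\mid G)\le p,\qquad\Pr[\varphi(F)=G]<p\quad\text{for every function }\varphi.
\end{equation}
We condition this pair in three steps, and then read off a pseudoplane.

\medskip\noindent\emph{Step 1: placing $G$ in $\calH_{j+1}$.}
By \eqref{eq:bad}, $\Pr[F=G]<p\le1/2$. Condition on $F\ne G$, after which $\dev(F\mid G)\le2p$. Consider the values $g$ for which the law of $F$ given $G=g$ is now not $\theta$-concentrated at $g$. By Markov's inequality, they have total probability at most $2p/\theta\le1/2$. Condition on avoiding them.

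For each remaining $g$, the law of $F$ given $G=g$ is supported on $\calH_j\setminus\{g\}$ and is $\theta$-concentrated at $g$. So $G\in\calH_{j+1}$. The event retained so far has original probability at least $1/4$. If $\calH_{j+1}$ is empty, this is already a contradiction.

\medskip\noindent\emph{Step 2: concentrating $G$ given $F$.}
For each value $f$, apply Lemma~\ref{lem:piece} to the current law of $G$ given $F=f$. It gives a set $\calA_f$ of conditional probability at least $b$, on which that law is $q$-concentrated at a labeling $h(f)$. Condition on $G\in\calA_F$, and put $Z=h(F)$. The retained event has original probability at least $b/4$, and
\[
\beta:=\E\Big[\max_{x\in X}\Pr[G(x)\ne Z(x)\mid F]\Big]=\max_\xi\Pr\big[G(\xi(F))\ne Z(\xi(F))\big]\le q.
\]
As with $\dev$, conditioning on an event multiplies $\beta$ by at most the reciprocal of its probability.

By \eqref{eq:bad}, the event $G=h(F)$ has original probability less than $p\le b/8$. Its current probability is therefore less than $1/2$. Condition on $G\ne Z$. The retained event now has original probability at least $b/8$, and $\beta\le2q$.

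\medskip\noindent\emph{Step 3: making $Z$ a function of $G$ as well.}
Since $Z$ is a function of $F$, we have $\dev(G\mid Z)\le\beta\le2q\le c$. The class $\calH_{j+1}$ is $c$-decodable, so some function $\psi$ satisfies $\Pr[\psi(G)=Z]\ge c$. Condition on this event. The retained event has original probability at least $bc/8$. Under the final law,
\begin{equation}\label{eq:final}
Z=h(F)=\psi(G)\ne G,\qquad\dev(F\mid G)\le\frac{8p}{bc}=\theta\le\frac\eps4,\qquad\beta\le\frac{2q}{c}=\frac\eps4.
\end{equation}

\medskip\noindent\emph{The pseudoplane.}
Take $(U,V)=(G,F)$ under the final law. For each value $g$, choose a document $x(g)$ on which $g$ and $\psi(g)$ differ, and let $\sigma(g)=g(x(g))$. To each value $f$, attach the distribution $\mu_{j,f}$ from Lemma~\ref{lem:derived}.

Write the alternating walk as $G_0,F_0,G_1,F_1,\dots$, and put $x_0=x(G_0)$ and $\sigma_0=\sigma(G_0)$. By \eqref{eq:final},
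\[
\psi(G_0)=h(F_0)=\psi(G_1)=h(F_1)=\cdots.
\]
This common labeling takes the value $-\sigma_0$ at $x_0$.

Given $G_i$, the labeling $F_i$ is independent of $x_0$. Hence, for every $i\ge0$,
\[
\Pr[F_i(x_0)\ne G_i(x_0)]\le\dev(F\mid G)\le\eps/4.
\]
Given $F_{i-1}$, the labeling $G_i$ is independent of $x_0$. Hence, for every $i\ge1$,
\[
\Pr[G_i(x_0)\ne-\sigma_0]=\Pr[G_i(x_0)\ne h(F_{i-1})(x_0)]\le\beta\le\eps/4.
\]
Finally, a classifier $f_i\sim\mu_{j,F_i}$ differs from $F_i$ at $x_0$ with probability at most $j\theta\le\eps/4$.

Since $G_0(x_0)=\sigma_0$, a union bound gives $f_0(x_0)=\sigma_0$ with probability at least $1-\eps$. For each $i\ge1$, it gives $f_i(x_0)=-\sigma_0$ with probability at least $1-\eps$. We have found an $\eps$-pseudoplane in $\calH$, a contradiction. This completes the induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

\begin{proof}
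Fix $k\ge2$ and put $D=2^k$. Let $\calM$ be the vector space of symmetric matrices $M$ over $\F_2$, indexed by $0,\dots,k$, that satisfy $M_{ii}=M_{0i}$ for all $i$. Call $M$ \emph{odd} if $M_{00}=1$, and \emph{even} otherwise. There are $n=2^{k(k+1)/2}$ matrices of each kind. We need three facts.

\begin{enumerate}
\item[(a)] \emph{The rank-one members of $\calM$ are the $D$ matrices $uu^T$ with $u_0=1$, and they are odd.} A symmetric rank-one matrix over $\F_2$ equals $uu^T$ for some $u\ne0$. It lies in $\calM$ exactly when $u_i=u_0u_i$ for all $i$, that is, when $u_0=1$.

\item[(b)] \emph{Every odd $M$ has odd rank.} Let $u$ be column $0$ of $M$. The matrix $M+uu^T$ is symmetric with zero diagonal, so it is alternating and has even rank. Pivoting on $M_{00}=1$ gives $\rank M=1+\rank(M+uu^T)$.

\item[(c)] \emph{A nonzero matrix is a sum of two rank-one members of $\calM$ in at most one way, up to order.} If it equals $uu^T+vv^T$ with $u_0=v_0=1$, then its column space is $\{0,u,v,u+v\}$. The vectors $u$ and $v$ are the only ones in this space whose coordinate $0$ equals $1$.
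\end{enumerate}

\emph{The class.} The documents are the odd matrices. For each even $Y$, let $f_Y$ be positive on $M$ exactly when $\rank(M+Y)=1$. For each odd $Z$, let $g_Z$ be positive only on $Z$. By (a), each $f_Y$ has $D\ge4$ positive documents. By (c), two different matrices $Y$ share at most two of them. So these $2n$ labelings are distinct. Let $\calH$ consist of all of them.

\emph{The margin.} Define unit vectors in $\R^{4D^2}$ by
\[
\phi(M)=2^{-(k+1)}\big((-1)^{a^TMb}\big)_{a,b\in\F_2^{k+1}}.
\]
Averaging first over $a$ gives
\[
\inner{\phi(M)}{\phi(M')}=\Pr_b[(M+M')b=0]=2^{-\rank(M+M')}.
\]
Take the following vectors in the unit ball of $\R^{1+4D^2}$:
\[
\bar M=\frac{(\sqrt5,\,4\phi(M))}{\sqrt{21}},\qquad
w_{f_Y}=\frac{(-\sqrt5,\,4\phi(Y))}{\sqrt{21}},\qquad
w_{g_Z}=\frac{(-\sqrt5,\,2\phi(Z))}{\sqrt{21}}.
\]
Then
\[
\inner{w_{f_Y}}{\bar M}=\frac{16\cdot2^{-\rank(M+Y)}-5}{21},\qquad
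\inner{w_{g_Z}}{\bar M}=\frac{8\cdot2^{-\rank(M+Z)}-5}{21}.
\]
By (b), $\rank(M+Y)$ is either $1$ or at least $3$. By (a), $\rank(M+Z)$ is either $0$ or at least $2$. In both cases, the inner product is $1/7$ on positive documents and at most $-1/7$ on negative ones. So $\calH$ has margin $1/7$.

\emph{The disclosure.} Fix $Z$, and consider the run in which $g_Z$ is true and both parties are honest. There are $D$ even matrices $Y$ with $f_Y(Z)=+1$. For each of them, let
\[
E_Y=\{M\ne Z:f_Y(M)=+1\}.
\]
This is exactly the set on which $f_Y$ and $g_Z$ differ.

Compare this run with the run that uses the same random bits, in which $f_Y$ is true but Alice behaves as if $g_Z$ were true. The two runs coincide until a document of $E_Y$ is disclosed. In the second run, Bob can receive half of the responsive documents only if such a document is disclosed. So the first run also discloses a document of $E_Y$ with probability at least $1/2$.

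By (c), each document belongs to at most two of the $D$ sets $E_Y$. All documents in these sets are nonresponsive under $g_Z$. The expected nonresponsive disclosure at $g_Z$ is therefore at least $D/4$. The labelings $g_Z$ form half of $\calH$, so the expected average disclosure is at least $D/8$.

\emph{The case $\gamma=1/7$.} Given $d\ge65$, take the largest $k$ with $1+4^{k+1}\le d$. Then $k\ge2$ and $D\ge\sqrt d/4$. This proves the first bound.

\emph{The case $\gamma=1/7-\eta$.} The lemma of \citet{JL84} maps any $N$ vectors in a unit ball to dimension $O(\lambda^{-2}\log N)$ while changing all inner products, including squared norms, by at most $\lambda$. Apply it to our $3n$ vectors with $\lambda=\eta/2$, and divide the images by $\sqrt{1+\lambda}$. They lie in the unit ball and give margin at least
\[
\frac{1/7-\lambda}{1+\lambda}\ge\frac17-\eta
\]
in dimension $O(k^2/\eta^2)$. For $d\ge C/\eta^2$, we can thus take $k=\Omega(\eta\sqrt d)$. The expected average disclosure is at least $2^{k-3}$, which proves the second bound.
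\end{proof}

\end{document}
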